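# Total De-pinning in the Two-Dimensional Hatano–Nelson Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the real eigenvalues of the Hatano–Nelson model in two dimensions, for real potentials bounded by $\Delta$ and a field $h$ along an axis with $\cosh h>3+\Delta$. On a cylinder of even length and width $W$, every such potential gives at least $2W$ real eigenvalues. The relative excess, integrated over fields above $a$, is $O(e^{-2a})$ uniformly in the size. On a square torus with $N$ sites and independent potentials of bounded density, almost surely $O(N^{3/4}\sqrt{\log N})$ eigenvalues are real at each such field. The second critical field is therefore finite. In three or more dimensions we construct an arbitrarily weak deterministic potential for which a finite fraction of the eigenvalues is real at every sufficiently large field.

---

**1.** Hatano and Nelson [1] described flux lines in a superconductor with columnar defects by a tight-binding model with a random potential and an imaginary vector potential $h$. A pinned state keeps a real eigenvalue, and de-pinning appears as a migration of eigenvalues into the complex plane. Janik, Nowak, Papp and Zahed [2] applied the addition law for free random variables to the chain and estimated two critical fields. The migration starts at $h_c^{(1)}$ and is total at $h_c^{(2)}$. They proposed dimension $D=2$ as the next case. Their scaling argument identified it with the regime of weak non-Hermiticity [3], in which a real ensemble retains a finite fraction of real eigenvalues [4].

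For the chain, the two fields are the minimum and the maximum of the Lyapunov exponent over the spectrum [5–7]. For $D\ge2$, Goldsheid and Sodin [7] proved that localized levels stay real while $h$ is below the decay rate of the Green function. We know of no proof that the migration is ever total when $D\ge 2$. The difficulty is that the clean spectrum then crosses the real axis along whole segments, however large the field. A wide sample also has many Lyapunov exponents, and each gap between them could hold real eigenvalues.

In this paper we show that in $D=2$ the migration is total above an explicit field, and we count the eigenvalues left behind. In section 2 we state the results. In section 3 we expand the characteristic polynomial in spanning forests. In section 4 we obtain the count on the cylinder from a convexity property of the exponents. In sections 5 and 6 we treat the torus, first on average over the field and then at a fixed field. In section 7 we show that the result for arbitrary potentials fails when $D\geq3$.

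**2.** We consider

$$
(H\psi)(x)=\sum_{i=1}^D\big[e^{h_i}\psi(x+e_i)+e^{-h_i}\psi(x-e_i)\big]+V(x)\psi(x),\tag{1}
$$

with $V$ real and $|V|\le\Delta$. We use two geometries, both with $L\ge3$.

- The *cylinder* is $\mathbb Z_L\times\{1,\dots,W\}^{D-1}$, with $\psi=0$ outside and field $(h,0,\dots,0)$.
- The *torus* is $\mathbb Z_L^2$, with field $(h_1,h_2)$.

The number of sites is $N$. Eigenvalues are counted with algebraic multiplicity, and $n_{\mathbb R}$ is the number of real ones. We set

$$
E_0=4+\Delta,\qquad K=6+2\Delta,\qquad 2\cosh h_*=K,\quad h_*>0 .
$$

For $D=2$ the spectrum at zero field lies in $[-E_0,E_0]$.

**Theorem 1.** *On the two-dimensional cylinder, let $V$ be any potential with $|V|\le\Delta$. Put $\kappa=2$ for even $L$ and $\kappa=1$ for odd $L$. Then $n_{\mathbb R}(h)\ge\kappa W$ for every $h>h_*$, and for every $a>h_*$*

$$
\int_a^\infty\Big(\frac{n_{\mathbb R}(h)}{\kappa W}-1\Big)\,dh\ \le\ \frac e2\Big(\frac{K}{2\cosh a-K}\Big)^2 .\tag{2}
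$$

For an even square sample the leading count is $2\sqrt N$. This has the same order as in the real Ginibre ensemble [8], but here the count is set by the width alone. It agrees with Molinari's numerical observation [9] that the spectrum of a strip at strong field lies on loops, one for each channel.

On the torus we also control the eigenvalues near the axis. Let $\mathcal N(I,\eta)$ be the number of eigenvalues with real part in $I$ and imaginary part in $[-\eta,\eta]$.

**Theorem 2.** *On the torus, let $I$ be a compact interval disjoint from $[-E_0,E_0]$.*

*(a) For any potential with $|V|\le\Delta$, any closed unit square $\square\subset\mathbb R^2$ and any $\eta\ge0$,*

$$
\Big(\int_\square \mathcal N(I,\eta)^2\,dh_1dh_2\Big)^{1/2}\le C\big(N\eta+\sqrt N\big),\qquad C=C(\Delta,I).
$$

*(b) Let the $V(x)$ be independent, with $|V|\le\Delta$ and densities bounded by $\rho$. Fix any field $(h_1,h_2)$. With probability at least $1-CN^{-2}$,*

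$$
\mathcal N(I,\eta)\le C\big(N\eta+N^{3/4}\sqrt{\log N}\big)\quad\text{for all }\eta\ge0,\qquad C=C(\Delta,\rho,h_1,h_2,I).
$$

*(c) If $|\cosh h_1-\cosh h_2|>2+\Delta$, then (b) holds with $I=\mathbb R$. If this inequality holds throughout $\square$, then (a) holds with $I=\mathbb R$ and a constant depending on $\Delta$ and $\square$.*

In particular, take the uniform distribution on $[-\Delta,\Delta]$, as in [1,2], and a field $(h,0)$ with $h>h_*$. By the Borel–Cantelli lemma, almost surely $n_{\mathbb R}=O(N^{3/4}\sqrt{\log N})$. Moreover, every limit point of the eigenvalue distribution gives mass at most $C\eta$ to the strip $|\mathrm{Im}\,z|<\eta$. If $h_c^{(2)}$ denotes the smallest field beyond which $n_{\mathbb R}/N\to0$, then

$$
h_c^{(2)}\le\operatorname{arccosh}(3+\Delta)\qquad(D=2).\tag{3}
$$

At large $\Delta$, the Green function bound of [10] and Proposition 6.1 of [7] keep the spectrum real, with probability tending to one, for $h<\log\Delta-C$. Thus (3) is sharp up to an additive constant.

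**Theorem 3.** *Let $D\ge3$ and $\Delta>0$. On the cylinders with $L$ divisible by $8$ there are potentials with $|V|\le\Delta$, independent of $h$, such that for every sufficiently large $h$*

$$
\liminf_{L,W\to\infty}\ n_{\mathbb R}(h)/N>0 .
$$

**3.** In this section and the next three, $D=2$. We first locate the spectrum. The product formula for a difference of cosines, together with $|\sin u|\ge|\sinh \mathrm{Im}\,u|$, gives $|\cos u-\cos v|\ge|\cosh \mathrm{Im}\,u-\cosh \mathrm{Im}\,v|$. For real $E$ and $k$ it follows that

$$
|E-2\cos(k+ih)|\ge\big|2\cosh h-\max(2,|E|)\big| .\tag{4}
$$

The hopping along a periodic direction is a normal matrix with eigenvalues of the form $2\cos(k+ih)$. On the cylinder the rest of $H$ has norm at most $2+\Delta$. Hence every real eigenvalue satisfies

$$
\big|2\cosh h-\max(2,|E|)\big|\le2+\Delta ,\tag{5}
$$

and there is none in $[-E_0,E_0]$ when $h>h_*$.

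On the torus, suppose that $\cosh h_1-\cosh h_2>2+\Delta$. The rest of $H$ has norm at most $2\cosh h_2+\Delta$, which is less than $2\cosh h_1-E_0$. By (4), a complex neighbourhood of $[-E_0,E_0]$, independent of $L$ and $V$, contains no eigenvalue. The same holds with the two axes exchanged. The spectrum is also uniformly bounded. So for small $\eta$ two fixed intervals $I$ account for $\mathcal N(\mathbb R,\eta)$, and for other $\eta$ the trivial bound $N$ suffices. This reduces Theorem 2(c) to parts (a) and (b).

A diagonal similarity moves the field in each periodic direction $i$ to a *seam*, the edges joining $x_i=L-1$ to $x_i=0$. These edges then carry $w_i=e^{Lh_i}$ forwards and $w_i^{-1}$ backwards, and all other edges carry $1$. We call this matrix $H(w)$, allow any nonzero complex $w_i$, and put

$$
Q(z,w)=\det\big(z-H(w)\big).
$$

Conjugation by $(-1)^{x_1+x_2}$ gives the similarity

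$$
H(w;V)\ \sim\ -H\big((-1)^Lw;-V\big),\tag{6}
$$

which reduces energies below $-E_0$ to energies above $E_0$.

The following expansion is due to Forman and Kenyon [11]. We include its proof.

**Lemma 1.** *There is a finite sum*

$$
Q(E_0+s,w)=\sum_F p_F(s)\,\big(2-w^{\nu_F}-w^{-\nu_F}\big)^{k_F},\tag{7}
$$

*where each $p_F$ is a polynomial of degree at most $N$ with nonnegative coefficients, independent of $w$. On the torus, $w^\nu=w_1^{\nu_1}w_2^{\nu_2}$ and $\nu_F$ has coprime entries. On the cylinder, $\nu_F=1$ and $k_F\le W$, and the only term with $k_F=W$ has $p_F=1$. The terms with $k_F=0$ have a positive sum for $s>0$.*

*Proof.* Put $m_x=E_0-V(x)-\deg x\ge0$, and let $\omega_{xy}$ be the edge weights of $H(w)$. Row $x$ of $E_0+s-H(w)$ is

$$
(s+m_x)\delta_x+\sum_{y\sim x}(\delta_x-\omega_{xy}\delta_y).
$$

Expand the determinant by linearity in each row. In each term, every site is either a root or points to one neighbour. The term equals

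$$
\prod_{\text{roots}}(s+m_x)\prod_{\text{cycles }c}\big(1-\omega(c)\big),
$$

where $\omega(c)$ is the product of the weights along a cycle of arrows.

Cycles of length two and contractible cycles have $\omega(c)=1$. The surviving cycles are therefore disjoint, simple and non-contractible. Such curves have a common primitive homology class up to sign. Summing over the two orientations of each cycle gives (7), with $k_F$ the number of cycles.

On the cylinder each cycle uses at least $L$ sites. So $k_F\le W$, with equality only for the $W$ straight rows. Finally, the term in which every site is a root is positive for $s>0$. ∎

**4.** In this section we prove Theorem 1. We write $E=E_0+s$ and $s=e^\xi$. The reality of the exponents below, and their interpretation through covering cylinders, are due to Kenyon [12]. We give a short proof which also yields the convexity that we need.

**Lemma 2.** *On the cylinder, for $s>0$,*

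$$
Q(E,w)=\prod_{j=1}^W\big(2\cosh L\gamma_j-w-w^{-1}\big),\qquad\gamma_1\ge\dots\ge\gamma_W>0 .\tag{8}
$$

*Each sum $\Gamma_k=\gamma_1+\dots+\gamma_k$ is a convex function of $\xi$, and*

$$
s+2\le2\cosh\gamma_j\le s+K .\tag{9}
$$

*Proof.* By Lemma 1, $Q$ is a monic polynomial of degree $W$ in $2-w-w^{-1}$. Hence $Q=\prod_j(\mu_j+\mu_j^{-1}-w-w^{-1})$ for some complex $\mu_j$.

Let $Q^{(\ell)}$ belong to the cylinder of length $\ell L$ with the potential repeated $\ell$ times. Decomposing under translation by $L$ gives $Q^{(\ell)}(E,w^\ell)=\prod_{\zeta^\ell=1}Q(E,\zeta w)$, that is,

$$
Q^{(\ell)}(E,w)=\prod_j\big(\mu_j^\ell+\mu_j^{-\ell}-w-w^{-1}\big).\tag{10}
$$

By Lemma 1, $Q^{(\ell)}>0$ when $w<0$ or $|w|=1$. We may therefore take $|\mu_j|>1$, and no power $\mu_j^\ell$ is negative. Thus $\arg\mu_j$ avoids a dense set of angles.

Now replace $V$ by $\tau V$ with $0\le\tau\le1$. The $\mu_j$ can be labelled continuously in $\tau$, so their arguments are constant. At $\tau=0$ they equal $e^{L\gamma}$ with $2\cosh\gamma=E-2\cos\frac{\pi j}{W+1}$, and these are positive. This proves (8).

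By (10) and Lemma 1, the $k$-th elementary symmetric function of the numbers $2\cosh(\ell L\gamma_j)-2$ is a polynomial in $s$ with nonnegative coefficients. Its logarithm is convex in $\xi$. Dividing the logarithm by $\ell L$ and letting $\ell\to\infty$ gives $\Gamma_k$, which is therefore convex.

Finally, $E$ is an eigenvalue at the field $h=\gamma_j$, so (5) gives (9). ∎

Let $n_+(h)$ be the number of real eigenvalues above $E_0$. By (8) they are the solutions of $\gamma_j=h$. The $\gamma_j$ are locally Lipschitz, being differences of convex functions. If $m$ of them equal $h$ at some energy, then $Q$ vanishes there to order at least $m$.

For $h>h_*$, (9) shows that each $\gamma_j$ is below $h$ as $\xi\to-\infty$ and above $h$ as $\xi\to+\infty$. Hence $n_+(h)\ge W$.

The functions $\cosh L\gamma_j$ are continuous and semialgebraic in $s$. None is constant on an interval, since $Q$ is monic in $E$. So for all but finitely many $h$, every solution of $\gamma_j=h$ is a point where $\gamma_j$ is analytic with nonzero derivative. For such $h>h_*$, each $\gamma_j$ has one more upward crossing than downward crossings. Thus $n_+(h)-W$ is twice the total number of downward crossings.

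Define $\xi_a$ by $e^{\xi_a}=2\cosh a-K$. By (9), $\gamma_j>a$ implies $\xi>\xi_a$. Put $\delta_j=\gamma_j-\xi$, and let primes denote derivatives in $\xi$. Changing variables from $h$ to $\xi$, and using $\max(0,-1-t)\le t^2/4$, we get

$$
\int_a^\infty(n_+-W)\,dh\le2\sum_j\int_{\xi_a}^\infty\max(0,-\gamma_j')\,d\xi\le\frac12\int_{\xi_a}^\infty\sum_j(\delta_j')^2\,d\xi .\tag{11}
$$

It remains to bound the last integral. From (9) we have $s<e^{\gamma_j}<s+K$, so

$$
Ke^{-\xi}\ge\delta_1\ge\dots\ge\delta_W>0 .
$$

Set $\delta_{W+1}=0$ and $\mathcal S=\frac12\sum_j\delta_j^2$. Summation by parts gives $\mathcal S'=\sum_k(\delta_k-\delta_{k+1})(\Gamma_k'-k)$. Differentiating once more, in the sense of measures,

$$
\mathcal S''=\sum_j(\delta_j')^2+\sum_k(\delta_k-\delta_{k+1})\,\Gamma_k''\ \ge\ \sum_j(\delta_j')^2 .\tag{12}
$$

Thus $\mathcal S$ is convex. Since $0\le\mathcal S\le\frac12WK^2e^{-2\xi}$, its slope tends to zero at $+\infty$, and

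$$
\int_{\xi_a}^\infty\sum_j(\delta_j')^2\,d\xi\le-\mathcal S'(\xi_a+)\le2\,\mathcal S\big(\xi_a-\tfrac12\big)\le e\,WK^2e^{-2\xi_a}.\tag{13}
$$

Together, (11) and (13) give the bound (2) for $n_+/W$.

For $h>h_*$ the remaining real eigenvalues lie below $-E_0$. If $L$ is even, (6) shows that their number is $n_+$ for the potential $-V$. If $L$ is odd, (6) changes the sign of $w$. Since (8) is positive for $w<0$, there are then none. This completes the proof of Theorem 1. ∎

**5.** On the torus the exponents need not be real, and we use a different consequence of Lemma 1. For $\sigma\in\{\pm1\}^2$ put

$$
Q_\sigma(z)=Q\big(z,(\sigma_1e^{Lh_1},\sigma_2e^{Lh_2})\big),\qquad
\Phi(E)=\max_{\sigma,\sigma'}\log\Big|\frac{Q_\sigma(E)}{Q_{\sigma'}(E)}\Big| .
$$

The function $\Phi$ measures the sensitivity of the determinant to antiperiodic boundary conditions. We prove Theorem 2 for the zeros of each $Q_\sigma$. By (6) we may then assume $I\subset(E_0,\infty)$.

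**Lemma 3.** *For $E=E_0+s$ with $s>0$, real $y$ and any $\sigma$,*

$$
\log\Big|\frac{Q_\sigma(E+iy)}{Q_\sigma(E)}\Big|\le\frac{Ny^2}{2s^2}+\log2+\Phi(E).\tag{14}
$$

*Proof.* Define

$$
M(s)=\sum_Fp_F(s)\big(2+2\cosh(L\nu_F\cdot h)\big)^{k_F}.
$$

It has nonnegative coefficients and degree at most $N$. Therefore

$$
|Q_\sigma(E+iy)|\le M(|s+iy|)\le(1+y^2/s^2)^{N/2}M(s).
$$

A primitive vector $\nu$ is nonzero modulo $2$. Among the three signs $\sigma\ne(+,+)$, two therefore have $\sigma^\nu=-1$ and one has $\sigma^\nu=1$. Comparing the terms of (7), we obtain an identity of Kasteleyn's type [13],

$$
M(s)=\tfrac12\big(Q_{+-}+Q_{-+}+Q_{--}-Q_{++}\big)(E).
$$

Hence $M(s)\le2e^{\Phi(E)}|Q_\sigma(E)|$, which proves (14). ∎

We convert (14) into a count of zeros by a local form of the Erdős–Turán method [14]. Fix a smooth $\chi\ge0$ which equals $1$ on $I$ and is supported in a compact interval $J\subset(E_0,\infty)$. Put

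$$
\Psi=1+\int_J\Phi(E)\,dE .
$$

**Lemma 4.** *For all $\eta\ge0$, the zeros of $Q_\sigma$ satisfy $\mathcal N(I,\eta)\le C\big(N\eta+\sqrt{N\Psi}\big)$, with $C=C(\Delta,I)$.*

*Proof.* For $y>0$, take the test function $\varphi(E+it)=\chi(E)(y-|t|)_+$. Its Laplacian is

$$
\chi(E)\,(\delta_y+\delta_{-y}-2\delta_0)(t)+\chi''(E)(y-|t|)_+ .
$$

Since $Q_\sigma$ has real coefficients, Green's formula gives

$$
2\pi\sum_{\text{zeros }\zeta}\varphi(\zeta)=2\int\chi(E)\log\Big|\frac{Q_\sigma(E+iy)}{Q_\sigma(E)}\Big|\,dE+\sum_\zeta\iint(y-|t|)_+\,\chi''(E)\log|E+it-\zeta|\,dE\,dt .
$$

The function $z\mapsto\int\chi''(E)\log|E-z|\,dE$ is continuous. It vanishes at infinity because $\int\chi''=0$, so it is bounded on $\mathbb C$. The last sum is therefore at most $CNy^2$.

Taking $y=2\eta$ and using (14), we find $\mathcal N(I,\eta)\le C(N\eta+\Psi/\eta)$ for $\eta>0$. As $\mathcal N$ is nondecreasing in $\eta$, we may apply this at $\max(\eta,\sqrt{\Psi/N})$. ∎

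To prove Theorem 2(a), fix $E$ and $w_2$. Then $w_1^LQ$ is a polynomial of degree $2L$ in $w_1$. Its leading coefficient is $\pm1$ and comes from the permutation that moves every site one step forward. For each nonzero root $\mu$,

$$
\int_0^\infty\Big|\log\Big|\frac{w-\mu}{w+\mu}\Big|\Big|\frac{dw}w\le\int_0^\infty\log\frac{w+|\mu|}{\big|w-|\mu|\big|}\,\frac{dw}w=\frac{\pi^2}2 .
$$

Since $dh_1=dw/(Lw)$, it follows that

$$
\int_{\mathbb R}\Big|\log\Big|\frac{Q_\sigma(E)}{Q_{\sigma'}(E)}\Big|\Big|\,dh_1\le\pi^2
$$

whenever $\sigma$ and $\sigma'$ differ only in the first sign. The same holds in the second direction.

Summing over the four adjacent pairs of signs gives $\int_\square\Phi\,dh_1dh_2\le4\pi^2$. Hence $\int_\square\Psi\,dh_1dh_2\le1+4\pi^2|J|$, and Lemma 4 gives Theorem 2(a). ∎

**6.** In this section the field is fixed, and we use the randomness to bound $\Phi$. Constants may depend on $\Delta,\rho,h_1,h_2$ and $J$.

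Fix $\sigma'$ and $E\in J$. Let $A=E-H$, with $H$ in the form (1) and the signs of the hoppings across the seams prescribed by $\sigma'$. Then $\det A=Q_{\sigma'}(E)$ and $\|A\|\le C$. Almost surely all principal submatrices of $A$ are invertible. Put $G=A^{-1}$ and

$$
\Lambda=\max\Big(1,\ \max_{S\ne\emptyset}|\det G_S|^{1/|S|}\Big),
$$

where $G_S$ is the principal submatrix on the set of sites $S$.

**Lemma 5.** *For every $\sigma$, $\ \log|Q_\sigma(E)/Q_{\sigma'}(E)|\le CL\log(N\Lambda)$.*

*Proof.* We first show that the principal minors bound $G$ up to a diagonal similarity. This step is a weak form of a theorem of Rump [15].

If $Z$ is diagonal and $\|Z\|\le(2N\Lambda)^{-1}$, expansion in principal minors gives

$$
|\det(1-ZG_S)-1|\le\big(1+\tfrac1{2N}\big)^N-1<1 .\tag{15}
$$

Consider a cycle through the distinct sites of a set $S$, not necessarily along lattice edges. Suppose that the entries $|G_{xy}|$ along it have geometric mean $g>0$. After a positive diagonal similarity of $G_S$, they all equal $g$. This similarity does not affect (15).

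Choose $v_x$, $x\in S$, independently and uniformly on the unit circle. A disc of radius $\epsilon<1$ covers at most a fraction $\epsilon/2$ of this circle. So for each $x$, the probability that $|(G_Sv)_x|<g/N$ is at most $1/(2N)$. Some $v$ therefore has $|(G_Sv)_x|\ge g/N$ for all $x\in S$. The diagonal matrix $Z_x=v_x/(G_Sv)_x$ satisfies $ZG_Sv=v$ and $\|Z\|\le N/g$. By (15), $g\le2N^2\Lambda$.

The weights $\log(|G_{xy}|/(2N^2\Lambda))$ thus have a nonpositive sum along every cycle. Let $\phi(x)$ be the largest total weight of a path starting at $x$, the empty path included. Then $|G_{xy}|e^{\phi(y)-\phi(x)}\le2N^2\Lambda$. With $\tilde A=e^{-\phi}Ae^{\phi}$ and $\tilde G=\tilde A^{-1}$, we get

$$
\|\tilde G\|\le\Xi:=2N^3\Lambda .
$$

Next we show that most entries of $\tilde A$ are not large. The singular values of $\Xi\tilde A$ are all at least $1$, and their product is $\Xi^N|\det A|\le(C\Xi)^N$. Hence every minor of $\Xi\tilde A$ is at most $(C\Xi)^N$ in modulus.

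Colour the directed lattice edges with a bounded number of colours, so that edges of the same colour have no common or adjacent endpoints. For any set of edges $(x_i,y_i)$ of one colour, the submatrix with rows $x_i$ and columns $y_i$ is diagonal. Apply the bound on minors to the edges with $|\tilde A_{xy}|>1$ and sum over the colours. This gives

$$
\sum_{x\sim y}\log_+|\tilde A_{xy}|\le CN\log(C\Xi).\tag{16}
$$

In each direction there are $L$ parallel positions for a seam. By (16), one of them contributes at most $CL\log(C\Xi)$ to this sum.

Moving a sign-changing seam is a diagonal similarity. So $Q_\sigma(E)=\det(\tilde A-2B)$, where $B$ consists of the entries of $\tilde A$ on the chosen seams, in the directions where $\sigma$ differs from $\sigma'$. There are at most $4L$ such entries. Hadamard's inequality gives

$$
\Big|\frac{Q_\sigma(E)}{Q_{\sigma'}(E)}\Big|=|\det(1-2B\tilde G)|\le\prod_{x,y}\big(1+2\Xi|B_{xy}|\big)\le e^{CL\log(C\Xi)} .
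$$

This proves the lemma. ∎

We now estimate $\Lambda$ by fractional moments, as in [10]. Let $S=\{x_1,\dots,x_k\}$, and let $A^{(i)}$ be $A$ with the sites $x_1,\dots,x_i$ removed. Jacobi's identity gives

$$
\det G_S=\prod_{i=1}^k\frac{\det A^{(i)}}{\det A^{(i-1)}}=\prod_{i=1}^k\frac1{c_i-V(x_i)},
$$

where $c_i$ is real and does not depend on $V(x_1),\dots,V(x_i)$. Integrating over these variables in order yields $\mathbb E|\det G_S|^{1/2}\le(1+4\rho)^k$. A union bound over $S$ gives

$$
\mathbb P(\Lambda>t)\le\big(1+(1+4\rho)t^{-1/2}\big)^N-1\qquad(t\geq1).
$$

Hence $\mathbb P(\Lambda>t)\le CNt^{-1/2}$ and $\mathbb E\Lambda^{1/4}\le CN$.

Let $\Lambda(E)$ now denote the maximum over the four choices of $\sigma'$. By Jensen's inequality,

$$
\mathbb E\exp\Big(\frac1{4|J|}\int_J\log\Lambda(E)\,dE\Big)\le CN .
$$

With probability at least $1-CN^{-2}$, the integral is therefore at most $12|J|\log N$. On this event Lemma 5 gives $\Psi\le C\sqrt N\log N$, and Lemma 4 gives Theorem 2(b). ∎

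**7.** In this section we prove Theorem 3. It suffices to take $D=3$, since further directions in which $V$ is constant only add real shifts to the eigenvalues.

Let $L=8\ell$. Label the parities $(x_2,x_3)\equiv(0,0),(1,0),(1,1),(0,1)$ by $j=0,1,2,3$, and set

$$
V(x)=\Delta\cos\tfrac\pi2(j-x_1)\quad\text{for }0\le x_1<4\ell,\qquad V(x)=0\quad\text{for }4\ell\le x_1<8\ell .
$$

The potential rotates in one half of the sample and vanishes in the other. The rotating half will supply an oscillating phase, and the empty half a gap between two exponents.

Take $q_2,q_3\in\frac\pi{W+1}\mathbb Z\cap(0,\frac\pi2)$. The functions $\sin(q_2x_2)\sin(q_3x_3)\,\phi(x_1,j)$ form an invariant subspace. In each transverse direction it is spanned by the sines with frequencies $q_i$ and $\pi-q_i$, so different pairs $(q_2,q_3)$ give orthogonal subspaces. On this subspace the transverse hopping is the adjacency matrix $A$ of a four-cycle. It has weight $\alpha=2\cos q_2$ on the edges $01$ and $23$, and weight $\beta=2\cos q_3$ on the edges $12$ and $30$.

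Let $v_t$ be multiplication by $\Delta\cos\frac\pi2(j-t)$, and define the real $8\times8$ matrices

$$
T(v)=\begin{pmatrix}E-A-v&-1\\1&0\end{pmatrix},\qquad X=T(v_3)T(v_2)T(v_1)T(v_0),\qquad Y=T(0)^4 .
$$

Then $E$ is an eigenvalue on this subspace if and only if

$$
\det\big(w-Y^\ell X^\ell\big)=0,\qquad w=e^{8\ell h}.\tag{17}
$$

We denote the eigenvalues of $X$ and $Y$ by $a_i$ and $b_i$, in order of decreasing modulus.

Consider first $\alpha=\beta=1$ and large $E$. Let $R$ be the cyclic shift $(R\phi)(j)=\phi(j-1)$, and put $f_k(j)=i^{kj}$. Since $v_t=R^tv_0R^{-t}$, we have $X=U^4$ with $U=R^{-1}T(v_0)$.

As $E\to\infty$, $U/E$ tends to the normal matrix $R^{-1}\oplus0$. So $U$ has four simple eigenvalues $\mu_k\sim i^kE$, with $\mu_k/E$ analytic in $1/E$. Their spectral projections tend to the orthogonal projections on $(f_k,0)$. The other four eigenvalues are $o(E)$.

The eigenvalue equation is $(E-A-v_0-\mu R-\mu^{-1}R^{-1})\phi=0$. In the basis $f_k$ this matrix has diagonal entries

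$$
d_k=E-2\cos\tfrac{\pi k}2-\mu i^{-k}-\mu^{-1}i^k ,
$$

and entries $-\Delta/2$ between neighbouring $k$. Its determinant vanishes when

$$
d_0d_1d_2d_3=\tfrac{\Delta^2}4(d_0+d_2)(d_1+d_3)=\Delta^2E^2 .
$$

It follows that $i^{-k}\mu_k=E-2\cos\frac{\pi k}2+O(1/E)$. For $\mu_1=i\lambda$ the equation reads

$$
\big(E^2-(\lambda+\lambda^{-1})^2\big)\big(E^2-(2+i\lambda-i\lambda^{-1})^2\big)=\Delta^2E^2 .
$$

The second factor is $2E^2-4iE+O(1)$. Hence $\mathrm{Im}\,(\lambda+\lambda^{-1})^2=-\Delta^2/E+O(E^{-2})$, and $\arg\lambda=-\Delta^2/(2E^3)+O(E^{-4})$.

Since $U$ is real, $\mu_2$ is real and $\mu_3=\bar\mu_1$. We may thus take $a_1=\mu_2^4>0$, $a_2=\lambda^4$ and $a_3=\bar a_2$, and we have

$$
a_1>|a_2|=|a_3|>|a_4|,\qquad\theta:=\arg a_2=-2\Delta^2E^{-3}+O(E^{-4}).
$$

As $\theta$ is analytic in $1/E$, both $\sin\theta$ and $\partial_E\theta$ are nonzero for large $E$.

The matrix $Y$ is explicit. For $\alpha\ge\beta$ near $1$, its four largest eigenvalues are $e^{4r}$ with $2\cosh r=E\pm\alpha\pm\beta$. Thus $b_1>b_2\ge b_3>b_4$, and $b_2>b_3$ when $\alpha>\beta$. The eigenvalues $b_1$ and $b_2$ belong to the transverse vectors $f_2$ and $f=(1,-1,-1,1)$. The corresponding rank-one projections are continuous up to $\alpha=\beta$. As $E\to\infty$ they tend to the orthogonal projections on $(f_2,0)$ and $(f,0)$.

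Let $\Pi$ and $\Pi'$ be the resulting rank-one projections of $\wedge^2X$ and $\wedge^2Y$ for the eigenvalues $a_1a_2$ and $b_1b_2$. Put $c=\operatorname{tr}\Pi'\Pi$. At $\alpha=\beta=1$,

$$
c\ \longrightarrow\ |\langle f_1,f\rangle|^2/16=\tfrac12\qquad(E\to\infty).
$$

Fix $E_1$ so that, at $\alpha=\beta=1$ and for all $E\ge E_1$, the orderings above hold and $\sin\theta$, $\partial_E\theta$ and $c$ are nonzero. Put $g_i=\frac18\log|a_ib_i|$. At $\alpha=\beta=1$ we have $g_2=g_3$, and this function tends to infinity with $E$. Given any $h>g_2(E_1)$, choose $E_2>E_1$ with $g_2(E_2)>h$.

The stated properties persist on $[E_1,E_2]$ for $(\alpha,\beta)$ close to $(1,1)$. Choose such a pair with $\alpha>\beta$. Then $g_2>g_3$, and by continuity $(g_2+g_3)/2=h$ at some intermediate energy. Hence there is a compact box $\mathcal B$ of parameters $(E,\alpha,\beta)$, with nonempty interior, on which these properties hold and

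$$
g_3<h<g_2 .
$$

Now expand

$$
\det\big(w-Y^\ell X^\ell\big)=\sum_{k=0}^8(-1)^kw^{8-k}\operatorname{tr}\wedge^k\big(Y^\ell X^\ell\big).
$$

For any $\epsilon>0$, uniformly on $\mathcal B$, the $k$-th term is bounded by

$$
C_\epsilon\exp\big\{8\ell\,(g_1+\dots+g_k+(8-k)h+\epsilon)\big\}.
$$

This exponent has a strict maximum at $k=2$. In that term, $\wedge^2Y$ has the single dominant eigenvalue $b_1b_2$, and $\wedge^2X$ has the dominant pair $a_1a_2,\ a_1\bar a_2$. Therefore, uniformly on $\mathcal B$,

$$
\det\big(w-Y^\ell X^\ell\big)=2w^6|c|\,|a_1a_2b_1b_2|^\ell\,\big[\cos(\ell\theta+\arg c)+o(1)\big].
$$

On $\mathcal B$, $|\partial_E\theta|$ is bounded below and $\arg c$ has a bounded continuous branch. So for each $(\alpha,\beta)$ in the box, (17) has at least a fixed multiple of $\ell$ real solutions once $\ell$ is large. The number of admissible pairs $(q_2,q_3)$ with $(\alpha,\beta)$ in the box is at least a fixed multiple of $W^2$. Hence $n_{\mathbb R}$ is at least a fixed multiple of $LW^2=N$. This proves Theorem 3. ∎

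**8.** We have shown that the two-dimensional Hatano–Nelson model has a finite second critical field, at most $\operatorname{arccosh}(3+\Delta)$. Above it, and in the mean over the field, a cylinder of even length keeps two real eigenvalues per channel up to a relative error $O(e^{-2h})$, for every bounded potential. At a fixed strong field the lattice model therefore does not follow the weakly non-Hermitian reduction suggested in [2]. Our results do not concern fields that vanish with the size of the sample. Planarity is essential for arbitrary potentials, as Theorem 3 shows.

Three questions remain open here. The exact value of $h_c^{(2)}$ requires energies inside the Hermitian spectrum, where the signs in (7) are lost. At a single prescribed field we have obtained $N^{3/4}\sqrt{\log N}$ on the torus, rather than $\sqrt N$. Finally, the potential of Theorem 3 is deterministic, and we do not know whether independent disorder gives total de-pinning for $D\ge3$.
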